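\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{thrm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\rd}{\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S^{d-1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Shape of the Truncated Second Moment Matrix and Multivariate Domains of Attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shape of a truncated second moment matrix is that matrix divided by its trace. We show that in dimension $d\ge2$ shapes can take the place of the usual regular variation hypotheses. A random vector with infinite second moment is in the domain of attraction of a nondegenerate Gaussian law, under scalar norming, if and only if the shapes given by truncation to the dilates of three fixed ellipsoids have a common invertible limit. Two convex truncation sets never suffice. A fixed family of $2d-1$ centered ellipsoids handles all Gaussian limits of rank at least two, and no smaller such family does when $d-1$ is a power of two. Further, if the shapes converge for all balls around the origin, centered or not, and the limit for the centered ball has rank at least two, then the trace is regularly varying. This yields a characterization, by shapes and a moment condition, of attraction to a stable law that is not concentrated on a line. The results also cover L\'evy processes with no Gaussian part, at long times and, when the L\'evy measure is infinite, at short times.
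\end{abstract}

\section{Introduction}

Let $\mu$ be a probability measure on $\R^d$ with infinite second moment, and put
$$
A_t=\int_{|x|\le t}xx^T\mu(\rd x).
$$
Grabchak \cite{G} showed that $\mu$ is in the domain of attraction of a Gaussian law, possibly degenerate, exactly when two conditions hold: the \emph{size} $\tr A_t$ varies slowly, and the \emph{shape} $A_t/\tr A_t$ converges. He proved the same for L\'evy processes at long and short times, with the L\'evy measure in place of $\mu$. When $d=1$ the shape is constant and the whole content lies in the size. We ask whether, for $d\ge2$, the situation can be reversed. Can one decide attraction from shapes alone?

If the size varies slowly, then the ball in the definition of $A_t$ may be replaced by any other convex body around the origin without changing the limiting shape. We prove a converse that needs very few bodies. If truncation to each of the three sets
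$$
|x|^2\le t^2,\qquad |x|^2+\tfrac12x_1^2\le t^2,\qquad |x|^2+x_1x_2\le t^2
$$
gives the same invertible limiting shape $B$, then the size varies slowly and $\mu$ is attracted to $N(0,B)$. This holds in every dimension $d\ge2$, and it is false for every pair of bodies. We determine exactly which finite families of centered ellipsoids work for a given $B$. Degenerate limits need more ellipsoids: a family works for all $B$ of rank at least two if and only if its quadratic forms determine vectors up to sign. This is the phase retrieval property studied in \cite{WX}.

We then let the limiting shape depend on the body. Under the same rank condition, mere convergence of the shapes for slightly off-center balls forces the size to be regularly varying, and the index is given by a formula in the limiting shapes. For a tail index $\alpha\in(0,2)$ it even forces multivariate regular variation, with the one exception $\alpha=1$, where balls are insufficient but ellipsoids suffice.

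The criteria for attraction that we know of all contain a hypothesis on size. They require regular variation of some tail or truncated moment \cite{R,MS,G,Ginv}, or they compare tails with truncated moments, as in the work on matrix norming \cite{HK,MM}. The same is true of the Cram\'er--Wold theorems for regular variation \cite{BDM,HL1,BL}, in which integer indices are also exceptional. Results that deduce regular variation from the convergence of a ratio of integral transforms are called Mercerian; see Chapter 5 of \cite{BGT} and, for systems of kernels, \cite{BI}. They concern one unknown function of one variable. Here the angular distribution is also unknown, and it may change with the radius. From the Mercerian literature we borrow the device of passing to a limit along P\'olya peaks.

Section 2 sets up notation and records the known criteria that we use. The results are stated in Section 3 and proved in Section 4.

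\section{Preliminaries}

Throughout, $d\ge2$ and $c\in\{0,\infty\}$ are fixed. We write $D$ for the closed unit ball, $\Sp$ for the unit sphere, and $\mathcal P$ for the set of symmetric nonnegative-definite $d\times d$ matrices of trace one. The eigenvalues of $B\in\mathcal P$ are nonnegative and sum to one, so
\begin{equation}\label{eq: rank}
I-B \mbox{ is invertible if and only if } B \mbox{ has rank at least two.}
\end{equation}

A \emph{window} is a compact convex set $K\subset\R^d$ with the origin in its interior. Its gauge is $p_K(x)=\inf\{t>0:x\in tK\}$. We identify a quadratic form with its symmetric matrix. For positive definite $Q$ and $v\in\R^d$ let
$$
E(Q,v)=\{x:Q(x)-2\ip vx\le1\},\qquad E(Q)=E(Q,0),\qquad D_v=E(I,v).
$$
The sets $E(Q,v)$ are all of the ellipsoidal windows, and $D_v$ is the ball with center $v$ and radius $(1+|v|^2)^{1/2}$. Solving a quadratic equation gives
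\begin{equation}\label{eq: gauge}
\frac1{p_{E(Q,v)}(\theta)}=\frac{\ip v\theta+\sqrt{Q(\theta)+\ip v\theta^2}}{Q(\theta)},\qquad\theta\in\Sp.
\end{equation}

Let $\mathfrak M^\infty$ be the class of Borel measures $M$ on $\R^d$ with $0<\int(|x|^2\wedge1)M(\rd x)<\infty$, and let $\mathfrak M^0$ consist of those that also satisfy $M(\R^d\setminus\{0\})=\infty$. For $M\in\mathfrak M^c$ and a window $K$ put
$$
A_t(K)=\int_{tK}xx^TM(\rd x),\qquad S_t(K)=\frac{A_t(K)}{\tr A_t(K)},\qquad U(t)=\tr A_t(D).
$$
The shape $S_t(K)\in\mathcal P$ is defined for all $t$ near $c$. All limits in $t$ are taken as $t\to c$.

We write $U\in RV^c_\rho$ if $U(\lambda t)/U(t)\to\lambda^\rho$ for all $\lambda>0$. As in \cite{G}, $A_\bullet(D)\in MRV^c_\rho(B)$ means that $U\in RV^c_\rho$ and $S_t(D)\to B$. For $\alpha\in(0,2)$ and a probability measure $\sigma$ on $\Sp$, we write $M\in RV^c_{-\alpha}(\sigma)$ if
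$$
\frac{M(|x|>\lambda t,\ x/|x|\in F)}{M(|x|>t)}\to\lambda^{-\alpha}\sigma(F)
$$
for all $\lambda>0$ and all Borel $F\subset\Sp$ with $\sigma(\partial F)=0$. We call $M$ regularly varying if this holds for some such $\alpha$ and $\sigma$.

\begin{defn}
A family of windows \emph{certifies} $B\in\mathcal P$ if $U\in RV^c_0$ for every $M\in\mathfrak M^c$ such that $S_t(K)\to B$ for all $K$ in the family.
\end{defn}

Our probabilistic statements apply in either of the following settings.
\begin{itemize}
\item[(RW)] $c=\infty$, $M$ is a probability measure with $\int|x|^2M(\rd x)=\infty$, and $X_t$, for $t=1,2,\dots$, is a sum of $t$ iid random vectors with law $M$.
\item[(LP)] $\{X_t:t\ge0\}$ is a L\'evy process with no Gaussian part and with L\'evy measure $M\in\mathfrak M^c$.
\end{itemize}
We say that $X$ is \emph{attracted} to a law if $a_tX_t-\xi_t$ converges in distribution to it for some non-random $a_t>0$ and $\xi_t\in\R^d$. In both settings the following facts are known.
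\begin{itemize}
\item[(F1)] For $B\in\mathcal P$, $X$ is attracted to $N(0,B)$ if and only if $A_\bullet(D)\in MRV^c_0(B)$.
\item[(F2)] For $\alpha\in(0,2)$, $X$ is attracted to an $\alpha$-stable law with L\'evy measure $r^{-1-\alpha}\rd r\,\sigma(\rd\theta)$, in polar coordinates, if and only if $M\in RV^c_{-\alpha}(\sigma)$.
\end{itemize}
Fact (F1) is Theorems 1 and 2 of \cite{G}. In setting (RW) that paper centers $A_t(D)$ at the truncated mean. This changes it by $o(U(t))$, because $U(t)\to\infty$ and $|\int_{|x|\le t}xM(\rd x)|\le s+(M(|x|>s)U(t))^{1/2}$ for every $s>0$. For (F2) see \cite{R,MS} in setting (RW). In setting (LP) it follows from these and \cite{HL2} when $c=\infty$, and it is Theorem 11 of \cite{Ginv} when $c=0$.

\section{Main Results}

We begin with an explicit test for Gaussian limits. Define
$$
Q_j(x)=|x|^2+\frac12\sum_{\substack{1\le i,l\le d\\ i+l=j+1}}x_ix_l,\qquad j=0,1,\dots,2d-2.
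$$
These forms are positive definite, since the sum is at most $|x|^2$ in absolute value. The first three are those displayed in the introduction.

\begin{thrm}\label{thrm: test}
Let $M\in\mathfrak M^c$, let $q\in\{0,\dots,d-2\}$, and let $B\in\mathcal P$ have rank at least $d-q$. Then $A_\bullet(D)\in MRV^c_0(B)$ if and only if
\begin{equation}\label{eq: test}
S_t(E(Q_j))\to B\quad\mbox{for }j=0,1,\dots,2q+2.
\end{equation}
\end{thrm}

Together with (F1), the cases $q=0$ and $q=d-2$ give the following.

\begin{cor}\label{cor: clt}
In settings (RW) and (LP), $X$ is attracted to a nondegenerate Gaussian law if and only if $S_t(E(Q_0))$, $S_t(E(Q_1))$ and $S_t(E(Q_2))$ have a common invertible limit. It is attracted to a Gaussian law of rank at least two if and only if $S_t(E(Q_0)),\dots,S_t(E(Q_{2d-2}))$ have a common limit of rank at least two.
\end{cor}

The next result describes all finite tests by centered ellipsoids. It shows that the number three is optimal in every dimension, and that $2d-1$ is optimal in infinitely many.

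\begin{thrm}\label{thrm: exact}
Let $R_0,\dots,R_m$ be positive definite quadratic forms.
\begin{enumerate}
\item The windows $E(R_0),\dots,E(R_m)$ certify $B\in\mathcal P$ if and only if $B$ is not in the convex hull of $\{\theta\theta^T:\theta\in Z\}$, where
$$
Z=\left\{\theta\in\Sp:\frac{R_0(\theta)}{\tr(R_0B)}=\dots=\frac{R_m(\theta)}{\tr(R_mB)}\right\}.
$$
\item They certify every $B\in\mathcal P$ of rank at least two if and only if
\begin{equation}\label{eq: pr}
R_j(x)=R_j(z)\mbox{ for all }j\quad\mbox{implies}\quad x=\pm z.
\end{equation}
Such a family has at least $d+1$ members, and at least $2d-1$ if $d-1$ is a power of two.
\item No two windows, ellipsoidal or not, certify any $B\in\mathcal P$. No family of windows certifies a matrix of rank one.
\end{enumerate}
\end{thrm}

When $c=\infty$, each failure of certification in this theorem is witnessed by a probability measure with infinite second moment; see Lemma \ref{lemma: rays}.

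We now drop the requirement that the limiting shapes agree. For a smooth symmetric matrix field $B(v)$, let $\dv B$ be the vector whose $k$th entry is $\sum_i\partial B_{ik}/\partial v_i$.

\begin{thrm}\label{thrm: balls}
Let $M\in\mathfrak M^c$. Assume that $B(v)=\lim_{t\to c}S_t(D_v)$ exists for all $v$ in a neighborhood of the origin, and that $B(0)$ has rank at least two.
\begin{enumerate}
\item The function $B$ is smooth near the origin, and $A_\bullet(D)\in MRV^c_\rho(B(0))$, where $\rho\in[0,2]$ is given by
\begin{equation}\label{eq: index}
\rho^2=\dv w(0)+|w(0)|^2,\qquad w=(I-B)^{-1}\dv B.
\end{equation}
\item If $\rho\in(0,1)\cup(1,2)$, then $M\in RV^c_{\rho-2}(\sigma)$ for some $\sigma$.
\item If $\rho=1$ and $S_t(K)$ converges for every ellipsoidal window $K$, then $M\in RV^c_{-1}(\sigma)$ for some $\sigma$.
\end{enumerate}
\end{thrm}

No uniformity in $v$ is assumed. The rank condition cannot be removed, since every measure on a line through the origin has constant shapes.

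\begin{cor}\label{cor: stable}
In settings (RW) and (LP), $X$ is attracted to a stable law, Gaussian or not, that is not concentrated on a line if and only if both of the following hold.
\begin{enumerate}
\item[(i)] $S_t(K)$ converges for every ellipsoidal window $K$, and the limit for $K=D$ has rank at least two.
\item[(ii)] For some $\eta\in(0,2)$ we have $\int_{|x|>1}|x|^\eta M(\rd x)<\infty$ if $c=\infty$, and $\int_{|x|\le1}|x|^\eta M(\rd x)=\infty$ if $c=0$.
\end{enumerate}
In this case the index of stability is $2-\rho$, with $\rho$ given by \eqref{eq: index}.
\end{cor}

Condition (ii) serves only to exclude $\rho=2$. Finally, the exception at $\rho=1$ is real, and the rotation invariant stable laws with $\alpha<2$ admit no finite test.

\begin{prop}\label{prop: sharp}
1. There is an $M\in\mathfrak M^c$ that is not regularly varying, although $U(t)=t$, $S_t(D_v)$ converges for every $v\in\R^d$, and $S_t(D)\to I/d$.\\
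2. Given $\alpha\in(0,2)$ and finitely many windows, there is an $M\in\mathfrak M^c$ that is not regularly varying, but whose matrices $A_t(K)$ for these windows equal those of a rotation invariant $\alpha$-stable L\'evy measure for all $t>0$.
\end{prop}

\section{Proofs}

We use coordinates $(r,\theta)$ on $[0,\infty)\times\Sp$. For $M\in\mathfrak M^c$ let $\nu_t$ be the image of $|x|^2M(\rd x)/U(t)$ under $x\mapsto(|x|/t,x/|x|)$. For $\lambda>0$ we have
\begin{equation}\label{eq: nu}
\nu_t(r\le\lambda)=\frac{U(\lambda t)}{U(t)},\qquad\int_{rp_K(\theta)\le\lambda}\theta\theta^T\rd\nu_t=\frac{A_{\lambda t}(K)}{U(t)}.
\end{equation}
A \emph{limit point} is a Radon measure $\nu$ on $[0,\infty)\times\Sp$ that is the vague limit of $\nu_{t_n}$ for some $t_n\to c$. It may charge $\{r=0\}$. Since $\nu_t(r\le1)=1$, every limit point satisfies
\begin{equation}\label{eq: norm}
\nu(r<1)\le1\le\nu(r\le1).
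\end{equation}
We have no a priori bound on $U(2t)/U(t)$, so the family $\{\nu_t\}$ is not known to be relatively compact. The first lemma gets around this with a form of P\'olya peaks (see Section 2.5 of \cite{BGT}).

\begin{lemma}\label{lemma: peaks}
Limit points exist. Assume that there is a $\rho\ge0$ with $\nu(r\le\lambda)=\lambda^\rho$ for every limit point $\nu$ and every $\lambda>0$. Then $\rho\le2$, $U\in RV^c_\rho$, and every sequence $t_n\to c$ has a subsequence along which $\nu_{t_n}$ converges vaguely.
\end{lemma}

\begin{proof}
Fix $\beta>2$ and a sequence $t_n\to c$. The function $f(t)=U(t)/t^\beta$ is upper semicontinuous, and it tends to zero at infinity because $U(t)=O(t^2)$ there. Hence it attains its maximum over $[t_n,\infty)$ at some $T_n$.

We claim that $T_n\to c$. This is clear if $c=\infty$. If $c=0$, then $f$ is unbounded near zero, since otherwise the bounds
$$
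M(2^{-k-1}<|x|\le2^{-k})\le4^{k+1}U(2^{-k})=O(2^{-k(\beta-2)})
$$
would give $M(\R^d\setminus\{0\})<\infty$. Thus $f(T_n)\to\infty$. As $f$ is bounded on $[\delta,\infty)$ for each $\delta>0$, the claim follows.

By the choice of $T_n$,
\begin{equation}\label{eq: peak}
\nu_{T_n}(r\le\lambda)=\frac{U(\lambda T_n)}{U(T_n)}\le\lambda^\beta\qquad\mbox{for all }\lambda\ge t_n/T_n.
\end{equation}
Since $t_n/T_n\le1$, a subsequence of $\nu_{T_n}$ converges vaguely. So limit points exist.

Under the assumption of the lemma, $U(\lambda T_n)/U(T_n)\to\lambda^\rho$ along this subsequence. By monotonicity the convergence is locally uniform in $\lambda>0$. Taking $\lambda=2$ in \eqref{eq: peak} gives $\rho\le\beta$, and as $\beta>2$ was arbitrary, $\rho\le2$. For $\lambda<1$ we then have $\lambda^\rho>\lambda^\beta$, so \eqref{eq: peak} forces $t_n/T_n>\lambda$ eventually. Therefore $t_n/T_n\to1$ and $U(\lambda t_n)/U(t_n)\to\lambda^\rho$ along the subsequence. The sequence $t_n$ was arbitrary, so $U\in RV^c_\rho$. The last assertion now follows from \eqref{eq: nu}.
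\end{proof}

\begin{lemma}\label{lemma: identity}
If $S_t(K)\to B$, then for every limit point $\nu$ and every $\lambda\ge0$
\begin{equation}\label{eq: identity}
\int_{rp_K(\theta)\le\lambda}(\theta\theta^T-B)\,\rd\nu=0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu_{t_n}\to\nu$. The region of integration is compact, and its boundary is $\nu$-null for all but countably many $\lambda>0$. For such $\lambda$, by \eqref{eq: nu}, the integral is the limit of $\nu_{t_n}(rp_K(\theta)\le\lambda)(S_{\lambda t_n}(K)-B)$, which is zero. The remaining values of $\lambda$ follow by right continuity.
\end{proof}

\begin{lemma}\label{lemma: slow}
If $U\in RV^c_0$, then $S_t(K)-S_t(D)\to0$ for every window $K$.
\end{lemma}

\begin{proof}
Choose $0<a\le1\le b$ with $aD\subset K\subset bD$. Each entry of $A_t(K)-A_t(D)$ is at most $U(bt)-U(at)=o(U(t))$ in absolute value.
\end{proof}

\begin{lemma}\label{lemma: rays}
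Let $B=\sum_{i=1}^nz_iz_i^T\in\mathcal P$ with all $z_i\ne0$. Let $\{K_j\}$ be a family of windows such that $p_{K_j}(z_i)=\beta_i\gamma_j$ for some positive numbers $\beta_i$ and $\gamma_j$. Then $\{K_j\}$ does not certify $B$. If $c=\infty$, there is a counterexample that is a probability measure with $U\in RV^\infty_1$.
\end{lemma}

\begin{proof}
Consider the $1$-stable L\'evy measure
$$
M(F)=\sum_{i=1}^n\beta_i\int_0^\infty1_F(sz_i)s^{-2}\rd s.
$$
It satisfies $A_t(K_j)=tB/\gamma_j$ and $U(t)=t\sum_i\beta_i|z_i|$. Restricting it to $\{|x|>1\}$ changes these quantities by bounded amounts, and the restriction can be normalized to have mass one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: exact}]
\emph{Part 1.} Multiplying $R_j$ by a positive constant only rescales $t$, so we may assume that $\tr(R_jB)=1$ for all $j$. Let $\mathcal C$ be the convex hull in the statement. It is compact, and possibly empty.

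If $B\in\mathcal C$, then $B=\sum_iz_iz_i^T$ with $z_i\neq0$ and $z_i/|z_i|\in Z$. Then $p_{E(R_j)}(z_i)=R_j(z_i)^{1/2}$ does not depend on $j$, and Lemma \ref{lemma: rays} applies.

Now assume that $B\notin\mathcal C$ and that $S_t(E(R_j))\to B$ for all $j$. Let $\nu$ be a limit point, fix $j$, and put $H=R_j-R_0$, so that $\tr(HB)=0$. Multiply \eqref{eq: identity} by $H$ and take the trace, once for $K=E(R_0)$ and once for $K=E(R_j)$. Subtracting gives
$$
\int H(\theta)\left(1_{\{r^2R_0(\theta)\le\lambda^2\}}-1_{\{r^2R_j(\theta)\le\lambda^2\}}\right)\rd\nu=0,\qquad\lambda>0.
$$
The integrand is nonnegative, because the difference of indicators is either zero or has the sign of $H(\theta)$. At any point with $r>0$ and $H(\theta)\ne0$ the integrand is strictly positive for some rational $\lambda$. Hence $\nu(r>0,H(\theta)\ne0)=0$. Since $j$ was arbitrary, $\nu(r>0,\theta\notin Z)=0$.

Let $W_\lambda=\{0<r^2R_0(\theta)\le\lambda^2\}$. Subtracting the case $\lambda=0$ from \eqref{eq: identity} gives
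$$
\int_{W_\lambda}\theta\theta^T\rd\nu=\nu(W_\lambda)B.
$$
If $\nu(W_\lambda)>0$, this exhibits $B$ as an average of matrices $\theta\theta^T$ with $\theta\in Z$, contrary to $B\notin\mathcal C$. Therefore $\nu(r>0)=0$, and \eqref{eq: norm} gives $\nu(r\le\lambda)=1$ for all $\lambda>0$. By Lemma \ref{lemma: peaks}, $U\in RV^c_0$.

\emph{Part 2.} Assume \eqref{eq: pr}. If $\theta,\theta'\in Z$, then the vectors $(R_j(\theta))_j$ and $(R_j(\theta'))_j$ are positive multiples of each other, so $\theta'=\pm\theta$. Thus, whatever $B$ is, $\mathcal C$ contains no matrix of rank two or more, and Part 1 applies.

Conversely, let $x$ and $z$ violate \eqref{eq: pr}. They are linearly independent because $R_0$ is positive definite. Hence $B=(xx^T+zz^T)/(|x|^2+|z|^2)$ has rank two, and by Lemma \ref{lemma: rays} it is not certified.

The lower bounds come from the standard link between \eqref{eq: pr} and embeddings of projective spaces \cite{H,WX}, which we recall. Under \eqref{eq: pr} the map $\Phi(x)=(R_j(x)/R_0(x))_{j=1}^m$ induces a smooth injection of $\R P^{d-1}$ into $\R^m$. Suppose that its derivative at $x\ne0$ vanishes in the direction $z$. Then $\ip z{R_jx}=\gamma R_j(x)$ for some $\gamma$ and all $j$. So $z'=z-\gamma x$ satisfies $R_j(x+z')=R_j(x-z')$ for all $j$, and \eqref{eq: pr} gives $z'=0$. Thus $\Phi$ induces a smooth embedding. A closed manifold of dimension $d-1$ does not embed in $\R^{d-1}$, so $m\ge d$. If $n$ is a power of two, then $\R P^n$ has no smooth embedding in $\R^{2n-1}$ (Section 11 of \cite{MiS}). With $n=d-1$ this gives $m\ge2d-2$. The family has $m+1$ members.

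\emph{Part 3.} If $B=zz^T$ has rank one, Lemma \ref{lemma: rays} applies with $n=1$ to any family. Now let $B$ have rank $k\ge2$, and write $B=LL^T$ with $L$ a $d\times k$ matrix of rank $k$. The theorem of Yamabe and Yujob\^o \cite{YY} says that every continuous real function on $\mathbb S^{k-1}$ is constant on some orthonormal basis $e_1,\dots,e_k$ of $\R^k$. Given windows $K_0$ and $K_1$, apply it to $e\mapsto p_{K_1}(Le)/p_{K_0}(Le)$. The vectors $z_i=Le_i$ then satisfy the hypotheses of Lemma \ref{lemma: rays}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: test}]
Necessity of \eqref{eq: test} follows from Lemma \ref{lemma: slow}. Since $E(Q_0)=D$, sufficiency will follow once we show that the windows in \eqref{eq: test} certify $B$. We use polynomial multiplication, the classical source of forms satisfying \eqref{eq: pr}.

For $x\in\R^d$ let $P_x(s)=\sum_ix_is^{i-1}$. For $j\ge1$, the coefficient of $s^{j-1}$ in $P_x^2$ is $2(Q_j(x)-|x|^2)$. Let $Z$ be the set in Theorem \ref{thrm: exact} for the forms $Q_0,\dots,Q_{2q+2}$. As $Q_0=1$ on $\Sp$ and $\tr(Q_0B)=1$, each of these forms is constant on $Z$. So for $x,z\in Z$ the polynomial $(P_x-P_z)(P_x+P_z)$ is divisible by $s^{2q+2}$. Either one factor is divisible by $s^{q+2}$, or both are divisible by $s^{q+1}$. In the first case $(x_1,\dots,x_{q+2})=\pm(z_1,\dots,z_{q+2})$. In the second, the first $q+1$ coordinates of both $x$ and $z$ vanish.

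It follows that the projections of any two points of $Z$ on the first $q+2$ coordinates are linearly dependent. Hence the span of $Z$ has dimension at most $1+d-(q+2)=d-q-1$. This is less than the rank of $B$, so $B$ is not in the convex hull of $\{\theta\theta^T:\theta\in Z\}$. Part 1 of Theorem \ref{thrm: exact} completes the proof.
\end{proof}

For $\rho\in(0,2)$ and a probability measure $\sigma$ on $\Sp$, let $\nu^{\rho,\sigma}=\rho r^{\rho-1}\rd r\,\sigma(\rd\theta)$. The next lemma restates a standard fact in our notation.

\begin{lemma}\label{lemma: karamata}
Let $\rho\in(0,2)$. Then $M\in RV^c_{\rho-2}(\sigma)$ if and only if $\nu_t\to\nu^{\rho,\sigma}$ vaguely. In this case $U\in RV^c_\rho$ and, for every window $K$,
\begin{equation}\label{eq: stable shape}
\frac{A_t(K)}{U(t)}\to\int\theta\theta^Tp_K(\theta)^{-\rho}\sigma(\rd\theta).
\end{equation}
\end{lemma}

\begin{proof}
By Karamata's theorem (Section VIII.9 of \cite{F}), $U\in RV^c_\rho$ if and only if $M(|x|>\bullet)\in RV^c_{\rho-2}$, and then $t^2M(|x|>t)/U(t)\to\rho/(2-\rho)$. For $c=0$ one applies the theorem to the image of $|x|^2M(\rd x)$ under $x\mapsto x/|x|^2$, as in \cite{Ginv}. Either condition in the lemma implies these statements, and they give
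$$
\nu_t(r\le\lambda)\to\lambda^\rho,\qquad\int_{r>\lambda}r^{-2}\rd\nu_t\to\frac{\rho}{2-\rho}\lambda^{\rho-2}.
$$
So no mass of $\nu_t$ escapes to $r=0$, and no mass of $r^{-2}\nu_t$ escapes to $r=\infty$. Since
$$
\int_{r>\lambda,\,\theta\in F}r^{-2}\rd\nu_t=\frac{t^2}{U(t)}M(|x|>\lambda t,\ x/|x|\in F),
$$
each of the two conditions is then equivalent to vague convergence of $\nu_t$ to $\nu^{\rho,\sigma}$ on $\{r>0\}$. Finally, \eqref{eq: stable shape} follows from \eqref{eq: nu}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: balls}]
Let $B(v)$ exist for $|v|<\epsilon$. Put $y=\log r\in[-\infty,\infty)$ and $h(s)=\log(s+\sqrt{1+s^2})$. By \eqref{eq: gauge}, $\log p_{D_v}(\theta)=-h(\ip v\theta)$. Let $\mathcal G$ be the class of smooth functions $g$ on $\R$ that vanish near $+\infty$ and are constant near $-\infty$, and let $g(-\infty)$ denote that constant. Note that
\begin{equation}\label{eq: layer}
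g(y)=-\int_\R g'(s)1_{\{y\le s\}}\rd s,\qquad y\in[-\infty,\infty).
\end{equation}

\emph{Part 1.} For a limit point $\nu$ and $g\in\mathcal G$ define
$$
u(v)=\int g\big(y-h(\ip v\theta)\big)\rd\nu,\qquad G(v)=\int g\big(y-h(\ip v\theta)\big)\theta\theta^T\rd\nu.
$$
For $|v|<\epsilon$ the integrands and each of their derivatives in $v$ are bounded and supported in a fixed compact set. So $u$ and $G$ are smooth and may be differentiated under the integral sign. Lemma \ref{lemma: identity}, \eqref{eq: layer} and Fubini's theorem give
\begin{equation}\label{eq: GuB}
G(v)=u(v)B(v),\qquad|v|<\epsilon.
\end{equation}
A limit point exists by Lemma \ref{lemma: peaks}. If $g\ge0$ equals one on $(-\infty,h(\epsilon)]$, then $u\ge1$ by \eqref{eq: norm}, and so $B=G/u$ is smooth. By \eqref{eq: rank} we may shrink $\epsilon$ so that $I-B(v)$ is invertible for $|v|<\epsilon$. Then $w$ in \eqref{eq: index} is well defined. It depends on neither $\nu$ nor $g$.

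Return to arbitrary $\nu$ and $g$. Since $\sum_i\theta_i^2=1$,
$$
\dv G=-\int g'\big(y-h(\ip v\theta)\big)h'(\ip v\theta)\,\theta\,\rd\nu=\nabla u.
$$
On the other hand, \eqref{eq: GuB} gives $\dv G=B\nabla u+u\dv B$. Therefore
\begin{equation}\label{eq: pde}
\nabla u=uw,\qquad|v|<\epsilon.
\end{equation}
Taking the divergence again, we get $\Delta u(0)=\kappa u(0)$ with $\kappa=\dv w(0)+|w(0)|^2$. As $h(0)=h''(0)=0$ and $h'(0)=1$, this says that
$$
\int g''(y)\,\rd\nu=\kappa\int g(y)\,\rd\nu,\qquad g\in\mathcal G.
$$
Let $V(s)=\nu(y\le s)$. By \eqref{eq: layer} we obtain $\int(\psi''-\kappa\psi)V\rd s=0$ for $\psi=g'$, and every smooth $\psi$ with compact support is of this form. So $V''=\kappa V$ in the sense of distributions. Being right continuous, $V$ is a classical solution. It is also nonnegative, nondecreasing and not identically zero on $\R$. This is possible only if $\kappa\ge0$ and $V(s)=Ce^{\rho s}$ with $\rho=\sqrt\kappa$. By \eqref{eq: norm}, $C=1$. Hence $\nu(r\le\lambda)=\lambda^\rho$ for every limit point, and Part 1 follows from Lemma \ref{lemma: peaks}.

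\emph{Part 2.} For now let $\rho\in(0,2)$ be arbitrary. By Part 1, under every limit point $y$ has density $\rho e^{\rho y}$ and there is no mass at $r=0$. Let $\nu$ and $\tilde\nu$ be limit points. For a given $g\in\mathcal G$, the corresponding functions $u$ and $\tilde u$ agree at the origin and both solve \eqref{eq: pde}. Integrating along rays shows that $u=\tilde u$ on $\{|v|<\epsilon\}$.

We now differentiate repeatedly in $v$, much as in Strichartz's proof of the support theorem for the Radon transform (see Section 3 of \cite{BL}). Define polynomials by
$$
\pi_0(z)=1,\qquad\pi_1(z)=z,\qquad\pi_{n+2}(z)=(z^2-n^2)\pi_n(z).
$$
The function $\Gamma(y,s)=g(y-h(s))$ satisfies $(1+s^2)\Gamma_{ss}+s\Gamma_s=\Gamma_{yy}$. Differentiating this $n$ times at $s=0$ gives $\partial_s^{n+2}\Gamma=(\partial_y^2-n^2)\partial_s^n\Gamma$ there. By induction, $\partial_s^n\Gamma(y,0)=\pi_n(-\partial_y)g(y)$.

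Fix $e\in\R^d$ and $n\ge0$. The image of $\ip e\theta^n\nu$ under $y$ has a density $\rho e^{\rho y}\phi(y)$ with $\phi$ bounded. Define $\tilde\phi$ from $\tilde\nu$ in the same way. Differentiating $u(se)=\tilde u(se)$ $n$ times at $s=0$ shows that $f(y)=e^{\rho y}(\phi(y)-\tilde\phi(y))$ satisfies $\pi_n(\partial_y)f=0$ in the sense of distributions. So $f$ is almost everywhere a linear combination of functions $y^ke^{zy}$, where $z$ runs over the roots of $\pi_n$, all of which are real. Since $e^{-\rho y}f(y)$ is bounded on the whole line, only the term with $z=\rho$ and $k=0$ can occur. Thus
\begin{equation}\label{eq: const}
\phi-\tilde\phi\mbox{ is a.e.\ constant, and the constant is zero if }\pi_n(\rho)\ne0.
\end{equation}

Suppose that $\nu_{t_k}\to\nu$, and let $\lambda>0$. Because $U\in RV^c_\rho$, the measures $\nu_{\lambda t_k}$ converge to a limit point $\tilde\nu$ with $\tilde\phi=\phi(\bullet+\log\lambda)$. By \eqref{eq: const}, $\phi(\bullet+\log\lambda)-\phi$ is a.e.\ constant, and the constant is zero since $\phi$ is bounded. As $\lambda$ is arbitrary, $\phi$ is a.e.\ constant. The functions $\ip e\theta^n$ span the polynomials, which are dense in $C(\Sp)$. It follows that every limit point $\nu$ equals $\nu^{\rho,\sigma}$, where $\sigma(F)=\nu(r\le1,\theta\in F)$.

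For $\rho\in(0,2)$ we have $\pi_n(\rho)=0$ only if $\rho=1$ and $n\ge3$ is odd. So by \eqref{eq: const}, any two limit points $\nu^{\rho,\sigma}$ and $\nu^{\rho,\tilde\sigma}$ satisfy
\begin{equation}\label{eq: moments}
\int\ip e\theta^n\,\rd(\sigma-\tilde\sigma)=0\quad\mbox{unless $\rho=1$ and $n\ge3$ is odd.}
\end{equation}
If $\rho\ne1$, the limit point is therefore unique. By Lemma \ref{lemma: peaks}, $\nu_t$ converges to it, and Lemma \ref{lemma: karamata} gives Part 2.

\emph{Part 3.} Let $\rho=1$. It again suffices to show that $\tau=\sigma-\tilde\sigma$ vanishes. By \eqref{eq: moments}, $\tau$ annihilates all linear functions and all even continuous functions. Fix a positive definite $Q$, let
$$
J(v)=\int\frac{\theta\theta^T}{p_{E(Q,v)}(\theta)}\sigma(\rd\theta),
$$
and define $\tilde J(v)$ from $\tilde\sigma$ in the same way. The square root in \eqref{eq: gauge} is even in $\theta$, so
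$$
N(v):=J(v)-\tilde J(v)=\int\theta\theta^T\frac{\ip v\theta}{Q(\theta)}\tau(\rd\theta).
$$
This is linear in $v$, and $\tr N(v)=\ip av$ with $a=\int\theta\,Q(\theta)^{-1}\tau(\rd\theta)$. By Lemma \ref{lemma: identity}, both $J(v)$ and $\tilde J(v)$ are multiples of $\lim S_t(E(Q,v))$. Hence $N(v)=\ip avJ(v)/\tr J(v)$. Replace $v$ by $sv$, divide by $s$, and let $s\to0$. This gives
$$
N(v)=\ip avC,\qquad C=J(0)/\tr J(0)\in\mathcal P.
$$
With $e_1,\dots,e_d$ the standard basis, the integral formula for $N$ gives $\sum_iN(e_i)e_i=a$, while the last display gives $\sum_iN(e_i)e_i=Ca$. The matrix $C$ has the same kernel as $\int\theta\theta^T\rd\sigma=B(0)$, so its rank is at least two. By \eqref{eq: rank}, $a=0$, and hence $N=0$.

Now take $Q(x)=|x|^2+s\ip ex^2$ with $s>0$ small. Then
$$
0=\ip e{N(e)e}=\int\frac{\ip e\theta^3}{1+s\ip e\theta^2}\tau(\rd\theta).
$$
Expanding in powers of $s$ shows that the moments left out of \eqref{eq: moments} vanish as well. So $\tau=0$.
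\end{proof}

\begin{proof}[Proof of Corollary \ref{cor: stable}]
We first check that if $U\in RV^c_\rho$ with $\rho\in[0,2]$, then (ii) is equivalent to $\rho<2$. Recall that $U(t)=t^{\rho+o(1)}$. For $c=\infty$ the equivalence follows from
$$
t^{\eta-2}(U(t)-U(1))\le\int_{|x|>1}|x|^\eta M(\rd x)\le\sum_{k\ge0}2^{k(\eta-2)}U(2^{k+1}),\qquad t\ge1,
$$
and for $c=0$ it follows from
$$
t^{\eta-2}U(t)\le\int_{|x|\le1}|x|^\eta M(\rd x)\le\sum_{k\ge0}2^{(k+1)(2-\eta)}U(2^{-k}),\qquad t\le1.
$$
Note also that the stable law in (F2) is concentrated on a line exactly when $\int\theta\theta^T\rd\sigma$ has rank one. By \eqref{eq: stable shape}, this matrix is the limit of $S_t(D)$ when $M\in RV^c_{-\alpha}(\sigma)$.

Assume (i) and (ii). Theorem \ref{thrm: balls} applies, and $\rho<2$. If $\rho=0$, the conclusion follows from (F1). If $\rho>0$, it follows from Parts 2 and 3 of the theorem and (F2). Conversely, if the limit is Gaussian, then (F1) and Lemma \ref{lemma: slow} give (i) and $U\in RV^c_0$. If it is $\alpha$-stable with $\alpha<2$, then (F2) and Lemma \ref{lemma: karamata} give (i) and $U\in RV^c_{2-\alpha}$. In both cases (ii) follows.
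\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: sharp}]
Let $\omega$ be the uniform distribution on $\Sp$. We give $M$ in polar coordinates $x=r\theta$.

\emph{Part 1.} As in the counterexamples of \cite{HL1,BL}, we let an undetected angular term oscillate slowly. Put $Y(\theta)=\operatorname{Re}(\theta_1+i\theta_2)^5$, $\ell(r)=\sin\sqrt{|\log r|}$, and
$$
M(\rd x)=r^{-2}\big(1+\ell(r)Y(\theta)\big)\rd r\,\omega(\rd\theta).
$$
Then $U(t)=t$. Since $\ell(st)-\ell(t)\to0$ for each $s>0$, dominated convergence and \eqref{eq: gauge} give
$$
\frac{A_t(D_v)}t=\int\theta\theta^T\left(\ip v\theta+\sqrt{1+\ip v\theta^2}\right)\big(1+\ell(t)Y(\theta)\big)\omega(\rd\theta)+o(1).
$$
As a spherical harmonic of degree five, $Y$ is orthogonal to even functions and to cubic polynomials. So the term containing $\ell(t)$ vanishes. Hence $S_t(D_v)$ converges, and the limit is $I/d$ for $v=0$. However, $\int_{r\le1}Y\rd\nu_t=\ell(t)\int Y^2\rd\omega+o(1)$ has no limit. By Lemma \ref{lemma: karamata}, $M$ is not regularly varying.

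\emph{Part 2.} Let $\rho=2-\alpha$. We may assume that $D$ is one of the given windows $K_j$. Choose a continuous real function $Y\not\equiv0$ on $\Sp$ with $|Y|\le1$ that satisfies the finitely many linear conditions
$$
\int\theta\theta^Tp_{K_j}(\theta)^{-\rho-i}\,Y(\theta)\,\omega(\rd\theta)=0,
$$
where $i$ is the imaginary unit. Let $M(\rd x)=r^{-1-\alpha}(1+Y(\theta)\cos\log r)\rd r\,\omega(\rd\theta)$. The contribution of $Y$ to $A_t(K_j)$ is the real part of $t^{\rho+i}/(\rho+i)$ times the integral above, so it is zero. In particular $U(t)=t^\rho/\rho$. But
$$
\int_{r\le1}Y\rd\nu_t=\operatorname{Re}\left(\frac{\rho\,t^i}{\rho+i}\right)\int Y^2\rd\omega
$$
has no limit, and so $M$ is not regularly varying by Lemma \ref{lemma: karamata}.
\end{proof}

\end{document}
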